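\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title{The Sample Complexity of Aligned Sampling\\ under Smooth Chaotic Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aligned sampling replays one action sequence in two environments and treats the resulting observations as two views of one state. It is usually justified by arguing that the two rollouts stay close. In a chaotic system they separate, however small the noise. We show that an invariant encoder can still be learned, and we determine how many aligned pairs this takes. We assume smooth control-affine dynamics on the $d$-torus with a generic bracket condition, long replays of white-noise actions, stationary distractors independent of the state, and a realizable finite decoder class $\gF$. The learner sees only aligned pairs and unaligned single frames, and we count the pairs. For chaotic dynamics that preserve no volume and have small noise, resolving the state to accuracy $\eta$ on all but an $\eps$ fraction of observations takes order
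\[
\frac{\log|\gF|}{\eps\,\eta^{\min\{D,2\}}}
\]
pairs, where $D\in(0,d)$ is the correlation dimension of the driven system. A logarithm appears at $D=2$, and the upper bound has an additive term, independent of $\gF$, with arbitrarily close exponents. One formula extends this rate to stable and critical systems and to accuracies below the noise level. At any fixed positive noise level, either the two rollouts are independent or the exponent is $2$. The guarantees carry over to unseen environments drawn from the same distribution as the training environments.
\end{abstract}

\section{Introduction}

An agent that learns from images should behave in the same way when the background or the lighting changes. Han et al.\ \cite{han} formalized this requirement in Goal-conditioned Block MDPs (GBMDPs). They proposed to learn a \emph{perfect alignment}, an encoder that gives two observations the same code exactly when they have the same state. Their source of supervision is \emph{aligned sampling}, which executes the same actions in two environments and pairs the observations. The method needs no rewards, no state labels and no model of the dynamics.

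The argument for it in \cite{han} is that, with nearly deterministic transitions and initial states, the two rollouts remain in one small patch of the state space. In continuous control, small noise does not ensure this. If the top Lyapunov exponent is positive, noise of size $\sigma$ grows to order one in a time of order $\log(1/\sigma)$. Without a common reset, the rollouts are not close to begin with. A typical aligned pair then shows two distant states. It is natural to ask whether such pairs still determine the alignment, and how many of them are needed.

We answer both questions for smooth control-affine systems on a torus, under a bracket condition that is generic once there are two actuators. Our main contributions are:
\begin{enumerate}
\item We bound the stationary density of two replayed states from above and below, with all derivatives controlled, uniformly in the noise level $\sigma\le1$ (Section~\ref{sec:law}). It is a power law whose exponent $D$ is a root of the moment Lyapunov function.
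\item We determine the number of aligned pairs needed to learn an alignment from a realizable finite decoder class (Section~\ref{sec:learn}). For small noise, a single formula covers stable, critical and chaotic systems that preserve no volume. The exponent of the accuracy never exceeds $2$, whatever the state dimension. A contrastive learner that does not know the dynamics attains the rate up to an additive term. The lower bound holds for every learner that uses aligned pairs and single frames, even one that knows the dynamics. We also settle the case of a fixed noise level of any size.
\item We show that the encoder generalizes to unseen environments when environments are i.i.d. It then supports every Lipschitz goal-conditioned policy with Gaussian action noise and bounded occupancy (Section~\ref{sec:dg}).
\end{enumerate}
The environmental factors may vary in time during training, which the implementation in \cite{han} does not allow. Our results are statistical, and we make no claim of computational efficiency.

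\section{Problem Formulation}\label{sec:problem}

The state space is $\T=\R^d/\Z^d$ with $d\ge2$, and $|\cdot|$ denotes its distance. All environments share the dynamics
\begin{equation}\label{eq:sde}
ds_t=f_0(s_t)\,dt+\sum_{i=1}^m f_i(s_t)\circ dW^i_t+\sigma\,dB_t .
\end{equation}
The vector fields $f_i$ are smooth and unknown. The Brownian motion $W$ is the integrated exploratory action, and the independent Brownian motion $B$ is the transition noise. Aligned sampling runs two copies $s_t,s_t'$ with the same $W$ and independent $B,B'$. We call them \emph{twins}.

\begin{assumption}\label{ass}
The fields $(f_i(s),f_i(s'))$, $1\le i\le m$, are bracket generating on $\{s\ne s'\}$. The fields $(f_i(s),Df_i(s)v)$, $1\le i\le m$, are bracket generating on $\T\times(\R^d\setminus\{0\})$.
\end{assumption}

Bracket generating means that the fields and their iterated Lie brackets span every tangent space. Assumption~\ref{ass} is in force throughout. It does not restrict the drift $f_0$, and it holds for generic $f_1,\dots,f_m$ when $m\ge2$ (Appendix~\ref{apx:generic}). The system is \emph{conservative} if some smooth positive density is preserved by the flows of all of $f_0,\dots,f_m$.

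In environment $e$ the agent observes $x_t=x^e(s_t,b^e_t)$. The environmental factor $b^e_t$ is an arbitrary stationary process, independent of states and actions and independent across rollouts. As in any Block MDP, one map $\phi^*$ recovers the state from the observation in all environments. The learner is given a finite class $\gF$ of maps from observations to $\T$, with $\phi^*\in\gF$. Observation maps and decoders need only be measurable.

Let $\Pi$ be the stationary law of the twins, and let $\rho$ be its marginal. An \emph{aligned pair} $(x,x')$ shows $(s,s')\sim\Pi$ in two environments chosen independently and uniformly from the training set. It models the last frames of one long replay. We count replays and do not count their length. An \emph{unaligned frame} shows $s\sim\rho$ in one such environment, and $\nu$ denotes its law. The learner receives $n$ independent aligned pairs and may draw independent unaligned frames. These correspond to the two buffers from which the encoder of \cite{han} is trained.

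\begin{definition}[Alignment]\label{def:align}
An encoder $\Phi$ with values in a Euclidean space is an \emph{$(\eta,\eps)$-alignment} under $\nu$ if there are $\tau>0$ and a set $G$ with $\nu(G)\ge1-\eps$ such that, for all $x,x'\in G$,
\[
\phi^*(x)=\phi^*(x')\ \Rightarrow\ \|\Phi(x)-\Phi(x')\|\le\tau,\qquad
|\phi^*(x)-\phi^*(x')|\ge\eta\ \Rightarrow\ \|\Phi(x)-\Phi(x')\|\ge2\tau .
\]
\end{definition}

The two implications are the \emph{if} and \emph{only if} parts of perfect alignment. A $(\tau,\psi)$-perfect alignment in the sense of \cite{han} is a $(2\tau/\psi,0)$-alignment. Our definition is a relaxation that ignores the scale of the codes and allows a small exceptional set.

\section{Method}

We first describe the law of an aligned pair. We then give the learner and its sample complexity, and finally turn to unseen environments. The symbols $\lesssim$ and $\asymp$ hide constants that depend on the vector fields but not on $\sigma$. All proofs are in Appendix~\ref{apx:proof}.

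\subsection{Theory of Replayed States}\label{sec:law}

Set $\sigma=0$ and let $v_t$ be a nonzero tangent vector transported by \eqref{eq:sde}. The \emph{moment Lyapunov function}
\[
\Lambda(z)=\lim_{t\to\infty}t^{-1}\log\E|v_t|^z
\]
is convex, vanishes at $0$, and tends to $+\infty$ as $|z|\to\infty$. Its slope $\lambda=\Lambda'(0)$ is the top Lyapunov exponent. If $\lambda\ne0$, let $D$ be the unique nonzero solution of $\Lambda(-D)=0$. If $\lambda=0$, let $D=0$. Thus $D$ has the sign of $\lambda$. We call the system \emph{stable}, \emph{critical} or \emph{chaotic} according as $D<0$, $D=0$ or $D>0$.

A noise level is \emph{admissible} if $0<\sigma\le1$, or if $\sigma=0$ and $D>0$. Put $Z=\int_\sigma^2r^{D-1}\,dr$.

\begin{prop}\label{prop:law}
We have $D\le d$, with equality if and only if the system is conservative. For every admissible $\sigma$, the twins have a unique stationary law $\Pi$ with no mass on the diagonal. Their law converges to it in total variation from any two initial states, which must be distinct if $\sigma=0$. In the coordinates $(s,v)=(s,s'-s)$, its density satisfies
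\begin{equation}\label{eq:law}
p(s,v)\asymp\frac{(|v|+\sigma)^{D-d}}{Z},\qquad
|\partial_s^\alpha\partial_v^\beta\log p(s,v)|\le C_{\alpha\beta}\,(|v|+\sigma)^{-|\beta|}\quad(|\alpha|+|\beta|\ge1).
\end{equation}
\end{prop}

In a chaotic system the twins are within distance $r\in[\sigma,1]$ with probability of order $r^D$. So $D$ is the correlation dimension of the state given the action history, averaged over histories. The twins are typically far apart. However, when $D<d$ their density has a peak on the diagonal, and the position of that peak identifies the state.

\subsection{Learning an Alignment via Aligned Sampling}\label{sec:learn}

The learner combines noise-contrastive estimation \cite{nce} with a landmark embedding in the manner of \cite{tosh}. Its parameters are an integer $w\ge1$ and a number $\zeta\in(0,1)$. It uses a finite class $\gG$ of piecewise polynomial critics, which depends only on $n,w,\zeta,d$ (Appendix~\ref{apx:algo}).
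\begin{enumerate}
\item Draw $nw$ negative pairs from $\nu\otimes\nu$ and $M=nw$ landmarks $y_1,\dots,y_M$ from $\nu$.
\item Among the functions $q(x,x')=\operatorname{sigmoid}\,g\big(\phi(x),\phi(x')-\phi(x)\big)$ with $\phi\in\gF$ and $g\in\gG$, let $\hat q$ maximize
\[
\operatorname{Lik}(q)=\prod_{\text{aligned}}q(x,x')\prod_{\text{negative}}\big(1-q(x,x')\big).
\]
\item Return $\Phi(x)=\big(\sqrt{w\,\hat q(x,y_j)/M}\,\big)_{j=1}^M$.
\end{enumerate}

The information that one pair carries about a displacement of size $\eta$ turns out to be
\begin{equation}\label{eq:I}
I(\eta)=\frac1Z\int_\sigma^2\min\Big\{1,\frac{\eta^2}{r^2}\Big\}\,r^{D-1}\,dr .
\end{equation}

\begin{theorem}[Sample complexity]\label{thm:main}
Suppose that Assumption~\ref{ass} holds and the system is not conservative. There are $\sigma_0,c>0$ and constants $C_\zeta$, depending on the vector fields, such that the following hold for all admissible $\sigma\le\sigma_0$ and all $\eta,\eps\in(0,c]$.
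\begin{enumerate}
\item[(a)] Let $\ell=\max\{\sigma,\eta\}$ if $D>0$ and $\ell=\sigma$ otherwise, and let $w\ge\ell^{-d}$. The learner returns an $(\eta,\eps)$-alignment with probability at least $0.9$ whenever
\begin{equation}\label{eq:upper}
n\ \ge\ C_\zeta\,\frac{\log|\gF|+n^\zeta\log(2w)}{\eps\,I(\eta)} .
\end{equation}
If $D>0$, the same holds for $w=1$ with $I(\eta)$ replaced by $\eta^2$.
\item[(b)] For every integer $\kappa\ge1$ there are a class with $|\gF|=2^\kappa$ and a family of realizable instances, each with two static environments, with the following property. Any learner that returns an $(\eta,\eps)$-alignment with probability at least $0.9$ on every instance needs
\[
n\ \ge\ c\,\frac{\log|\gF|}{\eps\,I(\eta)} .
\]
This holds even if the learner knows the dynamics and $\nu$.
\end{enumerate}
If instead the system is conservative and $\sigma=0$, then for small $\eta,\eps$ no number of pairs suffices on such a family.
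\end{theorem}

Table~\ref{tab} evaluates the rate for $\eta\ge\sigma$. Below the noise level, $I(\eta)=(\eta/\sigma)^2I(\sigma)$, so noise puts no floor on the accuracy.

\begin{table}[h]
\centering
\caption{The order of $1/I(\eta)$ for $\sigma\le\eta\le1/2$.}\label{tab}
\begin{tabular}{ccccc}
\toprule
$D<0$ & $D=0$ & $0<D<2$ & $D=2<d$ & $2<D<d$\\
\midrule
$1$ & $\dfrac{\log(1/\sigma)}{1+\log(\eta/\sigma)}$ & $\eta^{-D}$ & $\dfrac{\eta^{-2}}{\log(1/\eta)}$ & $\eta^{-2}$\\
\bottomrule
\end{tabular}
\end{table}

The first column is the regime of small patches envisaged in \cite{han}. There a pair is as valuable as a label in realizable classification. Chaos raises the exponent from $0$ to $\min\{D,2\}$. In the chaotic case with $w=\lceil\ell^{-d}\rceil$, solving \eqref{eq:upper} gives
\[
n\lesssim\frac{\log|\gF|}{\eps I(\eta)}+\Big(\frac1{\eps I(\eta)}\Big)^{1+\zeta'}
\]
for any fixed $\zeta'>0$. This matches (b) up to a constant once $\log|\gF|\ge(\eps I(\eta))^{-\zeta'}$.

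The learner draws $3nw$ unaligned frames. For $w\ge\ell^{-d}$ this number is polynomial in $1/\ell$, with a degree that grows with $d$. For $w=1$ the learner uses $5n$ frames in all, and it still attains the optimal exponent when $D\ge2$.

Small noise is needed only for the constants to be uniform.

\begin{theorem}[Any noise level]\label{thm:any}
Suppose that Assumption~\ref{ass} holds, and fix any $\sigma>0$. Exactly one of the following is true.
\begin{enumerate}
\item[(i)] The flows of $f_1,\dots,f_m$ preserve $\rho$. Then $\Pi=\rho\otimes\rho$, and for small $\eta,\eps$ no number of pairs suffices in the worst case.
\item[(ii)] Parts (a) and (b) of Theorem~\ref{thm:main} hold with $w=1$, with $\eta^2$ in place of $I(\eta)$, and with constants that may depend on $\sigma$.
\end{enumerate}
If the system is not conservative, (i) occurs for at most one value of $\sigma$.
\end{theorem}

\subsection{Domain Generalization}\label{sec:dg}

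The generalization bound of \cite{han} contains a term for the target environment, whose reduction is supported there by experiments. For i.i.d.\ environments we obtain a guarantee. Let the $N$ training environments, $N$ even, be independent draws from a distribution. Let $\bar\nu$ be the law of an unaligned frame in a fresh draw.

\begin{corollary}\label{cor}
Assume the setting of Theorem~\ref{thm:main}(a) or Theorem~\ref{thm:any}(ii), with $C_\zeta$ enlarged. Draw the landmarks from the first $N/2$ environments, and suppose that
\[
N\ge C_\zeta\big(\log|\gF|+n^\zeta\log(2w)\big)/\eps .
\]
With probability at least $0.9$, both of the following hold.
\begin{enumerate}
\item[(a)] $\Phi$ is an $(\eta,\eps)$-alignment under $\bar\nu$.
\item[(b)] Let $u(s,g)\in\R^m$ be any goal-conditioned feedback law that is bounded by $L$ and $L$-Lipschitz. Execute it by replacing $dW$ with $u\,dt+dW$ in \eqref{eq:sde}. Suppose that the goal $g$ and each state $s_t$, $t\le H$, then have density at most $L\rho$. There is a policy that reads only the codes of the current image and the goal image, and under which the law of $(g,(s_t)_{t\le H})$ in a fresh environment is within $C_L\sqrt{H(\eta^2+\eps)}$ of its law under $u$ in total variation.
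\end{enumerate}
\end{corollary}

In particular, any expected return with values in $[0,1]$ changes by at most this amount. Part (b) says that a good policy exists on top of $\Phi$. We do not analyze how to train it.

\section{Example}

Take $f_0=0$ and the $2d^2$ actuators $\sin(2\pi s_j)e_i$ and $\cos(2\pi s_j)e_i$. The bracket of the two fields with $j=i$ is a nonzero constant multiple of $e_i$. If $v_j\ne0$, one of the two fields indexed by $(i,j)$ moves $v$ in the direction $e_i$, both for pairs and for tangent vectors. Hence Assumption~\ref{ass} holds.

The Stratonovich corrections cancel. The difference $v=s'-s$ is a diffusion with generator $a(v)\Delta$, where $a(v)=\sigma^2+2\sum_j\sin^2(\pi v_j)$. For $\sigma>0$ its stationary density is proportional to $1/a(v)\asymp(|v|+\sigma)^{-2}$. Comparison with \eqref{eq:law} gives $D=d-2$. This system therefore realizes the last four columns of Table~\ref{tab}, for $d=2$, $d=3$, $d=4$ and $d\ge5$ respectively.

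\section{Related Work}

\textbf{Learning states under distractors:} Aligned sampling and perfect alignment are due to Han et al.\ \cite{han}, who give no sample complexity. Efroni et al.\ \cite{ppe} use open-loop action sequences to learn finite latent systems whose dynamics and initial state are nearly deterministic. The results of \cite{lamb,steel} concern finite deterministic latent dynamics. Mhammedi et al.\ \cite{resets} handle finite stochastic latent dynamics, given resets to visited states. Song et al.\ \cite{song} treat continuous Lipschitz dynamics without temporally correlated distractors. They also solve exploration, and their bounds are exponential in the latent dimension. Recent identifiability results cover linear Gaussian controlled dynamics \cite{world} and unpaired representations with matching metric structure \cite{syrota}.

\textbf{Contrastive learning:} Our loss is that of \cite{nce}, and representing a point by its scores against landmarks is the idea of \cite{tosh}. Identifiability theorems such as \cite{zimmermann,kugelgen} postulate a form for the law of positive pairs. Here that law is produced by unknown nonlinear dynamics and has to be derived. It is classical that singular densities allow location estimates faster than $n^{-1/2}$ \cite{ibragimov}, and the same mechanism lies behind the exponent $\min\{D,2\}$.

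\textbf{Stochastic flows:} Without private noise, the power law for the mass of $\Pi$ near the diagonal is due to Baxendale and Stroock \cite{bs}; see also \cite{b91}. The exponent appears in physics as a correlation dimension \cite{bec}, and power laws with a noise cutoff are derived in \cite{pikovsky,wilkinson}. Our argument for the case $D=d$ uses the relative entropy of \cite{b89}. Hypotheses like Assumption~\ref{ass} are standard in this area \cite{bs,gess}, and the genericity argument is in the spirit of \cite{agrachev}. Proposition~\ref{prop:law} supplies the pointwise bounds, uniform in the private noise, that the learning problem requires.

\section{Conclusion}

Aligned sampling does not need the replayed rollouts to stay together. For the systems studied here, its cost at small noise is governed by one number, the root $D$ of the moment Lyapunov function, and a contrastive learner adapts to that number. Two limitations remain. Our lower bound concerns aligned pairs and single frames, so a learner that also uses actions or consecutive frames may do better. Assumption~\ref{ass} also excludes systems that are controllable only with the help of their drift.

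\appendix

\section{Notation and Standard Tools}\label{apx:notation}

Constants may depend on the vector fields, on $\zeta$ and on orders of derivatives. They do not depend on $\eta,\eps,n,w,\gF$ or the observation process. They depend on $\sigma$ only in Appendix~\ref{apx:any}. We represent $v\in\T$ in $[-1/2,1/2)^d$.

Let $\gL=Y_0+\frac12\sum_{i\ge1}Y_i^2$ generate a nonexplosive diffusion on a connected manifold $\Omega$. Assume that the finitely many fields $Y_i$ are smooth and complete, and that those with $i\ge1$ are bracket generating. We use three standard facts.
\begin{enumerate}
\item[(T1)] The flows of the $Y_i$, $i\ge1$, generate a transitive group (Chow's theorem). From every starting point, the diffusion lies in any given nonempty open set at time $1$ with positive probability \cite{sv}.
\item[(T2)] Solutions of $\gL^*u=0$ are smooth. Suppose that the fields of $\gL_j$ converge to those of $\gL$ in $C^\infty_{\rm loc}$, and that the measures $u_j\ge0$ solve $\gL_j^*u_j=0$ and have bounded mass on compact sets. Then on each compact set they are eventually bounded in every $C^r$. This is the subelliptic estimate \cite{hormander,kohn}, whose constants depend only on finitely many derivatives of the coefficients and on a lower bound for a determinant of brackets.
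\item[(T3)] A nonnegative solution of $\gL^*u=0$ is positive everywhere or vanishes identically \cite{bony}.
\end{enumerate}
Let $\tilde F_i=(f_i(s),Df_i(s)v)$ and $\tilde\gL=\tilde F_0+\frac12\sum_{i\ge1}\tilde F_i^2$. Under Assumption~\ref{ass} the following is known \cite{bs,b91}.
\begin{enumerate}
\item[(T4)] $\Lambda$ exists, does not depend on the initial vector, and is convex and analytic with $\Lambda'(0)=\lambda$. There are smooth functions $\psi_z>0$ and $\chi$ of $(s,v/|v|)$ such that
\[
\tilde\gL(|v|^z\psi_z)=\Lambda(z)|v|^z\psi_z,\qquad\tilde\gL(\log|v|+\chi)=\lambda .
\]
\end{enumerate}
By (T1) and compactness of the unit tangent bundle, each of the events $|v_1|>2|v_0|$ and $|v_1|<|v_0|/2$ has probability at least some $c>0$, uniformly in the start. Iterating gives $\Lambda(z)\ge|z|\log2+\log c$. So $D$ is well defined.

\section{Algorithm}\label{apx:algo}

It remains to specify the critics. Let
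\[
n_0=\lceil n^{\zeta/(8d)}\rceil,\qquad J=\lceil n^{\zeta/4}\log_2(2w)\rceil .
\]
Split the values of $v$ into the \emph{shells} $\{2^{-j-1}<|v|_\infty\le2^{-j}\}$, $1\le j\le J$, and the \emph{core} $\{|v|_\infty\le2^{-J-1}\}$, which has index $j=J+1$. Cut the product of $\T$ with region $j$ into boxes of side $1/n_0$ in $s$ and $2^{-j-1}/n_0$ in $v$.

On a box with center $(s_0,v_0)$, a critic $g\in\gG$ is a polynomial in $(s-s_0,\,2^j(v-v_0))$ of degree at most $\lceil16d/\zeta\rceil$, with coefficients in $n^{-2}\Z\cap[-n^2,n^2]$. There are $O(Jn_0^{2d})$ boxes, so
\begin{equation}\label{eq:entropy}
\log|\gG|\lesssim Jn_0^{2d}\log(2n)\lesssim n^\zeta\log(2w).
\end{equation}

\section{Proofs and Discussions}\label{apx:proof}

\subsection{Proof of Proposition~\ref{prop:law}}

In the next two lemmas, $\sigma\in[0,1]$ and $\Pi$ is any stationary law of the twins with no mass on the diagonal. By (T2) and (T3), it has a smooth positive density $p$ wherever $|v|+\sigma>0$.

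\begin{lemma}\label{lem:reg}
The derivative bounds in \eqref{eq:law} hold. Consequently $p(s,v)\asymp p(\tilde s,\tilde v)$ whenever $|v|+\sigma\asymp|\tilde v|+\sigma$.
\end{lemma}

\begin{proof}
Lift $v$ to $\R^d$. For a scale $R>0$, put $y=v/R$ and $\vartheta=\sigma/R$. The process $(s,y)$ has drift $Y_0$ and diffusion fields
\[
Y_i=\Big(f_i(s),\int_0^1Df_i(s+tRy)\,y\,dt\Big),\qquad(R\vartheta e_l,-\vartheta e_l),\qquad(0,\vartheta e_l),
\]
where $1\le i\le m$, $1\le l\le d$, and $Y_0$ is given by the first formula. These fields extend smoothly to $R=0$ and grow at most linearly in $y$.

Define $\Omega_{R,\vartheta}$ as follows. If $\vartheta>0$, it is $\T\times\R^d$. If $\vartheta=0<R$, remove the points with $Ry\in\Z^d$. If $\vartheta=R=0$, remove the points with $y=0$. This set is invariant, and it is connected because $d\ge2$. The diffusion fields are bracket generating on it. For $\vartheta=0$ this is Assumption~\ref{ass}. For $\vartheta>0$, the fields $(0,\vartheta e_l)$ span the $y$-directions, and the brackets of the $Y_i$ project onto all $s$-directions.

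Take any sequence $(\sigma_j,p_j,s_j,v_j)$ with $R_j=|v_j|+\sigma_j>0$. Along a subsequence, $(R_j,\vartheta_j,s_j,y_j)$ converges to some $(R,\vartheta,s,y)$ with $|y|+\vartheta=1$. Since $Ry\in[-1/2,1/2]^d$, the point $(s,y)$ lies in $\Omega=\Omega_{R,\vartheta}$.

Fix an open ball $O$ with compact closure in $\Omega$. Let $u_j(s,y)$ be the multiple of $p_j(s,R_jy)$ that has mass $1$ on $O$. It is an invariant density of the $j$th rescaled process. Let $K\subset\Omega$ be compact. Solutions depend continuously in law on the coefficients and the initial point. Hence, by (T1) and compactness, for large $j$ the $j$th process moves from any point of $K$ into $O$ at time $1$ with probability at least some $c_K>0$. Invariance gives $u_j(K)\le1/c_K$.

By (T2), a further subsequence converges in $C^\infty_{\rm loc}(\Omega)$ to a solution of the limiting equation with mass $1$ on $O$. The limit is positive by (T3). Therefore
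\[
\partial_s^\alpha\partial_y^\beta\log u_j(s_j,y_j)=R_j^{|\beta|}\,\partial_s^\alpha\partial_v^\beta\log p_j(s_j,v_j)
\]
is bounded along the subsequence. The original sequence was arbitrary, so the bound is uniform.

For the last claim, integrate the first-order bounds along a path from $(s,v)$ to $(\tilde s,\tilde v)$. Choose it to have bounded length in $s$ and length $O(|v|+\sigma)$ in $v$, with $|\cdot|+\sigma$ comparable throughout. Radial segments and a spherical arc give such a path.
\end{proof}

\begin{lemma}\label{lem:power}
We have $Z<\infty$ and $p(s,v)\asymp(|v|+\sigma)^{D-d}/Z$.
\end{lemma}

\begin{proof}
Let $V=\log|v|-D^{-1}\log\psi_{-D}$ if $D\ne0$, and $V=\log|v|+\chi$ if $D=0$. Put $\Gamma=\sum_{i\ge1}(\tilde F_iV)^2$, a smooth function of $(s,v/|v|)$. By (T4), $\tilde\gL e^{-DV}=0$ in the first case and $\tilde\gL V=0$ in the second. In both cases
\[
\tilde\gL V=D\Gamma/2 .
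\]
The function $\Gamma$ is not identically zero, since otherwise $V$ would be constant by (T1).

Let $\gL$ be the generator of the twins. Its fields $(f_i(s),f_i(s+v)-f_i(s))$ differ from $\tilde F_i$ by smooth fields in the $v$-direction that vanish to second order at $v=0$. Its noise fields are constant and of size $O(\sigma)$. Also $\partial_s^\alpha\partial_v^\beta V=O(|v|^{-|\beta|})$ for $|\alpha|+|\beta|\ge1$. With $\delta(r)=r+\sigma^2/r^2$, it follows that for smooth $g:\R\to\R$ and $0<|v|\le1/4$,
\begin{equation}\label{eq:Lg}
\gL\,g(V)=\tfrac12\Gamma\,(g''+Dg')(V)+O\big(\delta(|v|)\big)\,(|g'|+|g''|)(V).
\end{equation}

Fix a smooth $\xi\ge0$ supported in $[-1,1]$ with integral $1$. For sufficiently negative integers $j$, put
\[
A_j=\int\Gamma\,e^{-DV}\,\xi(V-j)\,d\Pi .
\]
Let $p_{(j)}$ be any value of $p$ on $\{|v|=e^j\}$. In polar coordinates, $\int\Gamma\,\xi(V-j)\,ds\,dv$ is a positive constant times $e^{jd}$. So Lemma~\ref{lem:reg} gives
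\[
A_j\asymp e^{j(d-D)}p_{(j)} .
\]
Now choose $g$ with
\[
g'(u)=e^{-Du}\int_{-\infty}^u\big(\xi(t-j)-\xi(t-j-1)\big)\,dt .
\]
Then $g'$ is supported in $[j-1,j+2]$. Thus $g(V)$ extends to a smooth function on $\T^2$, and $\int\gL\,g(V)\,d\Pi=0$. The main term in \eqref{eq:Lg} integrates to $(A_j-A_{j+1})/2$. By Lemma~\ref{lem:reg}, the error term integrates to $O(\delta(e^j)\,e^{j(d-D)}p_{(j)})$. Hence
\[
|A_{j+1}-A_j|\le C\,\delta(e^j)\,A_j .
\]
For a large constant $K$, the sum of $C\delta(e^j)$ over $K\sigma\le e^j\le1/K$ is at most $1/2$. All $A_j$ in this range are therefore comparable. Lemma~\ref{lem:reg} covers the remaining ranges $|v|\lesssim\sigma$ and $|v|\gtrsim1$. So $p$ is comparable to a constant multiple of $(|v|+\sigma)^{D-d}$. That constant is fixed by $\int p=1$ and $\int_\T(|v|+\sigma)^{D-d}dv\asymp Z$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:law}]
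For $\sigma>0$ the twins form an elliptic diffusion on a compact connected manifold. This gives existence, uniqueness and convergence, and the lemmas give \eqref{eq:law}.

\emph{The bound $D\le d$.} Twins started at one point are conditionally i.i.d.\ given $W$. Cut $\T$ into $j^d$ equal cubes. By Cauchy--Schwarz, the twins share a cube with probability at least $j^{-d}$ at every time, and hence under $\Pi$. If $D>0$ and $\sigma=1/j$, then \eqref{eq:law} bounds this probability by $Cj^{-D}$. So $D\le d$.

\emph{The case $\sigma=0<D$.} The densities for $\sigma>0$ are all bounded by the integrable function $C|v|^{D-d}$. A weak limit as $\sigma\to0$ is therefore a stationary law with no mass on the diagonal, and the lemmas apply to it. Off the diagonal the process is strong Feller by hypoellipticity and irreducible by (T1). Doob's theorem gives uniqueness and convergence.

\emph{The equality case.} If all fields preserve a probability density $\rho$, then $\rho\otimes\rho$ is stationary for $\sigma=0$, and Lemma~\ref{lem:power} forces $D=d$.

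Conversely, let $D=d$ and $\sigma=0$, so that $p\asymp1$. By \eqref{eq:law}, the marginal $\rho$ is smooth and positive. Let $\varphi_t$ be the stochastic flow of diffeomorphisms of \eqref{eq:sde} \cite{kunita}, and let $\rho_t$ be the density of $(\varphi_t)_*\rho$. Twins started from $\rho\otimes\rho\le C\Pi$ have law at most $C\Pi$ at all times. Thus $\E[\rho_t(s)\rho_t(s')]\le C'$ almost everywhere. The left side is lower semicontinuous by Fatou's lemma, so the bound also holds on the diagonal. By Jensen's inequality,
\[
\mathcal K(t):=\E\int\rho_t\log\frac{\rho_t}{\rho}\le\log\E\int\frac{\rho_t^2}{\rho}\le C''.
\]
By a change of variables and stationarity, $\mathcal K(t)=-\E\log|\det D\varphi_t(s_0)|$ with $s_0\sim\rho$. This is additive in $t$. Being bounded and nonnegative, it is zero, so $\rho_t=\rho$ almost surely.

For smooth $\xi$, the process $\int\xi(\varphi_t(s))\rho(s)\,ds$ is then constant. Its martingale part is $\sum_{i\ge1}(\int\rho f_i\cdot\nabla\xi)\,W^i_t$, so $\operatorname{div}(\rho f_i)=0$ for $i\ge1$. Stationarity of $\rho$ now gives $\operatorname{div}(\rho f_0)=0$.
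\end{proof}

\subsection{The Information in One Pair}

In this subsection $D<d$ and $\sigma$ is admissible. Integrating \eqref{eq:law} over $v$ shows that $\rho\asymp1$ and that all derivatives of $\rho$ are bounded. Define
\[
k(s,y)=\frac{p(s,y-s)}{\rho(s)\rho(y)},\qquad\gamma(s,v)=\log k(s,s+v),\qquad F(s,y)=\Big(\frac{w\,k(s,y)}{w+k(s,y)}\Big)^{1/2},
\]
with $F(s,s)=\sqrt w$ if $\sigma=0$. The function $e^\gamma$ satisfies both estimates in \eqref{eq:law}.

Given their states, the two frames of an aligned pair are generated independently by the same kernel. So an aligned pair has density
\begin{equation}\label{eq:ratio}
k\big(\phi^*(x),\phi^*(x')\big)\quad\text{with respect to }\nu\otimes\nu .
\end{equation}
The environmental factors do not appear in this ratio.

\begin{lemma}\label{lem:hell}
$\displaystyle\int\big(\sqrt{k(s,y)}-\sqrt{k(\tilde s,y)}\big)^2\rho(y)\,dy\lesssim I(|s-\tilde s|)$.
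\end{lemma}

\begin{proof}
Let $h=|s-\tilde s|$ and $r=|y-s|+\sigma$. Where $r\le2h$, bound the square by $k(s,y)+k(\tilde s,y)$, and note that $|y-\tilde s|+\sigma\le3h$. Where $r>2h$, we have $|\nabla\sqrt{k(\cdot,y)}|^2\lesssim r^{D-d-2}/Z$ along the segment from $s$ to $\tilde s$. The integral is therefore at most a constant times
\[
\frac1Z\int_\T\min\Big\{1,\frac{h^2}{(|v|+\sigma)^2}\Big\}(|v|+\sigma)^{D-d}\,dv\lesssim I(h).\qedhere
\]
\end{proof}

Let $I_\ell$ be defined as in \eqref{eq:I}, with the same $Z$ but with the integral starting at $\ell$. Call $(\ell,w)$ \emph{valid} if $\sigma\le\ell\le1$, $\ell>0$, $w\ge\ell^{-d}$, and $\ell=\sigma$ in case $D\le0$.

\begin{lemma}\label{lem:sep}
There are $\sigma_0,c_1>0$ with the following property. Let $\sigma\le\sigma_0$, let $(\ell,w)$ be valid, and let $\mu$ be a measure on $\T$ with $\mu(B)\gtrsim\operatorname{vol}(B)$ for all balls $B$ of radius at least $c_1\ell$. Then
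\[
\|F(s,\cdot)-F(\tilde s,\cdot)\|_{L^2(\mu)}^2\gtrsim I_\ell(|s-\tilde s|)\qquad\text{for all }s,\tilde s .
\]
\end{lemma}

\begin{proof}
Let $h=|s-\tilde s|>0$, and let $r_0,c_2$ be small constants. Call a positive scale $r\in[\sigma,r_0]$ \emph{usable} if $r\le c_2h$ or $r\ge h/c_2$. We claim that each usable $r$ has a ball $B_r$ of radius $\asymp r$ on which $|y-s|\asymp r$ and
\begin{equation}\label{eq:witness}
|\log k(s,y)-\log k(\tilde s,y)|\gtrsim\min\{1,h/r\}.
\end{equation}

If $r\le c_2h$, take a ball of radius $r$ whose center is at distance $2r$ from $s$. On it $|y-s|+\sigma\le4r$ and $|y-\tilde s|\ge h/2$. So $k(s,y)/k(\tilde s,y)\gtrsim(h/r)^{d-D}$, which exceeds $e$ for small $c_2$.

If $r\ge h/c_2$, let $u=(\tilde s-s)/h$. Since $D<d$ and $r\ge\sigma$, \eqref{eq:law} gives a constant $K$ such that
\[
\gamma(s,ru)-\gamma(s,Kru)\ge1,
\]
provided $Kr_0\le1/4$. Hence $-u\cdot\nabla_v\gamma(s,tu)\ge1/(Kr)$ for some $t\in[r,Kr]$. The derivative of $\log k$ in its first argument, in direction $u$, is $u\cdot(\nabla_s\gamma-\nabla_v\gamma)$. As $\nabla_s\gamma=O(1)$, this derivative is at least $1/(2Kr)$ at $(s,s+tu)$ when $r_0$ is small. Second derivatives are $O(r^{-2})$ nearby. So it stays above $1/(4Kr)$ when each argument moves by at most $c_2r$, for small $c_2$. Integrating from $s$ to $\tilde s$ proves \eqref{eq:witness} on the ball of radius $c_2r$ about $s+tu$.

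Since $Z\gtrsim r^D$, on $B_r$ we have $k(s,y)\asymp r^{D-d}/Z\lesssim r^{-d}$. Put $\ell'=\min\{\ell,\sigma_0\}$, so that $\ell'\ge\sigma$ and $\ell'\asymp\ell$. For $r\ge\ell'$ we get $k(s,y)\lesssim w$. The function $t\mapsto(we^t/(w+e^t))^{1/2}$ is increasing, and its derivative is $\gtrsim e^{t/2}$ where $e^t\lesssim w$. Choose $c_1$ so that all these balls have radius at least $c_1\ell$. Then \eqref{eq:witness} gives
\[
\int_{B_r}\big(F(s,y)-F(\tilde s,y)\big)^2\,d\mu(y)\gtrsim a(r):=\min\{1,h^2/r^2\}\,r^D/Z .
\]

Sum over the usable dyadic scales $r\ge\ell'$, whose balls have bounded overlap. Only a bounded number of dyadic scales in $[\ell',2]$ are unusable, and at least one is usable if $\sigma_0$ is small. Also $a(2r)\asymp a(r)$. The sum is therefore comparable to the sum over all dyadic scales in $[\ell',2]$, which is $\asymp I_{\ell'}(h)\ge I_\ell(h)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}\label{apx:upper}

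We prove the claim for every valid $(\ell,w)$, with $I_\ell(\eta)$ in place of $I(\eta)$ in \eqref{eq:upper}. This suffices: $I_\sigma=I$, and for $D>0$ we have $I_{\max\{\sigma,\eta\}}(\eta)\asymp I(\eta)$ and $I_1(\eta)\asymp\eta^2$. Since $\eps I_\ell\le1$, a large $C_\zeta$ ensures that $n$ is large, that $n/\log(2w)$ is large, and that $J\le n$.

Let $q^*=k/(k+w)$, evaluated at the true states. Its logit is $\gamma-\log w$. Define
\[
\Delta(q)=w\iint\big(\sqrt q-\sqrt{q^*}\big)^2\,d\nu\,d\nu .
\]

\begin{lemma}\label{lem:est}
With probability at least $0.97$, $\Delta(\hat q)\lesssim\big(\log|\gF|+n^\zeta\log(2w)\big)/n$.
\end{lemma}

\begin{proof}
\emph{Approximation.} Consider a box in a shell, or in the core if $\sigma\ge2^{-J-1}$. In the rescaled variables of Appendix~\ref{apx:algo}, all derivatives of $\gamma$ are bounded, by \eqref{eq:law}. Moreover
\[
|\gamma-\log w|\lesssim J+|\log Z|+\log w\lesssim J,
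\]
because $Z\asymp1$ for $D>0$ and $w\ge\sigma^{-d}$ otherwise. Take the Taylor polynomial of $\gamma-\log w$ on each such box and round its coefficients. The remainder and the rounding error are both $O(n^{-2})$. This gives $g^\circ\in\gG$ within $1/n$ of $\gamma-\log w$ on all these boxes.

If $\sigma<2^{-J-1}$, then $\sigma<1/w$, so validity forces $D>0$. The probability that some training pair has its true difference in the core is then $O(n2^{-JD}+nw2^{-Jd})$. As $2^{-J}\le(2w)^{-n^{\zeta/4}}$, this is below $0.01$ for large $n$.

Exclude that event, and let $q^\circ$ be the candidate given by $(\phi^*,g^\circ)$. Changing a logit by at most $1/n$ changes $\log q^*$ by at most $1/n$ and $\log(1-q^*)$ by at most $eq^*/n$. Hence
\[
\log\frac{\operatorname{Lik}(q^*)}{\operatorname{Lik}(q^\circ)}\le1+\frac en\sum_{\text{negative}}q^* .
\]
Since $q^*\le k/w$, the sum has mean at most $n$. By Markov's inequality, outside a further event of probability $0.01$,
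\begin{equation}\label{eq:lik}
\operatorname{Lik}(\hat q)\ge\operatorname{Lik}(q^\circ)\ge e^{-C}\operatorname{Lik}(q^*).
\end{equation}

\emph{Estimation.} Fix a candidate $q$. By independence, \eqref{eq:ratio} and the inequality $a\le e^{a-1}$,
\begin{align*}
\E\sqrt{\frac{\operatorname{Lik}(q)}{\operatorname{Lik}(q^*)}}
&\le\exp\Big(-n\iint(k+w)\Big[1-\sqrt{qq^*}-\sqrt{(1-q)(1-q^*)}\Big]\,d\nu\,d\nu\Big)\\
&\le\exp\big(-n\Delta(q)/2\big).
\end{align*}
By Markov's inequality and a union bound, with probability at least $0.99$ every candidate satisfies
\[
\sqrt{\operatorname{Lik}(q)/\operatorname{Lik}(q^*)}\le100\,|\gF|\,|\gG|\,e^{-n\Delta(q)/2}.
\]
Combine this with \eqref{eq:lik} and \eqref{eq:entropy}.
\end{proof}

Let $\mu$ be the empirical distribution of the landmark states, which are i.i.d.\ with law $\rho$. Cut $\T$ into equal cubes whose side is a small multiple of $c_1\ell$. There are $O(w)$ cubes, and each has an expected count $\gtrsim M\ell^d\ge n$. By Chernoff's bound, every cube receives at least half its expected count, except with probability $O(we^{-cn})\le0.01$. Lemma~\ref{lem:sep} then applies to $\mu$.

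Define the ideal code $\Phi^*(s)=M^{-1/2}\big(F(s,\phi^*(y_j))\big)_{j\le M}$. Since $I_\ell$ is increasing, there is a deterministic $\tau$ with $\tau^2\asymp I_\ell(\eta)$ such that
\begin{equation}\label{eq:gap}
|s-\tilde s|\ge\eta\quad\Longrightarrow\quad\|\Phi^*(s)-\Phi^*(\tilde s)\|\ge3\tau .
\end{equation}
Let
\[
G=\{x:\|\Phi(x)-\Phi^*(\phi^*(x))\|\le\tau/2\}.
\]
Both implications of Definition~\ref{def:align} hold on $G$, by the triangle inequality.

The landmarks are independent of $\hat q$. So the mean over landmarks of $\int\|\Phi-\Phi^*\circ\phi^*\|^2d\nu$ is exactly $\Delta(\hat q)$. Two applications of Markov's inequality give $\nu(G^c)\le400\Delta(\hat q)/\tau^2$ with probability at least $0.99$. By Lemma~\ref{lem:est} and \eqref{eq:upper}, this is at most $\eps$. The total failure probability is at most $0.05$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}\label{apx:lower}

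\emph{Instances.} Cut $\T$ into equal cubes of side between $\eta$ and $2\eta$, with the number of cubes along each axis divisible by four. Match the cubes in pairs that are two steps apart along the first axis. In each pair, choose subsets of the two cubes whose $\rho$-masses both equal the smaller cube mass, and exchange them by a measure-preserving Borel bijection. Since $\rho\asymp1$, this defines a $\rho$-preserving involution $\iota$ on a set of mass bounded below, with
\[
\eta\le|\iota(s)-s|\lesssim\eta .
\]
For $\eps\le c$, this set contains disjoint $\iota$-invariant sets $S_1,\dots,S_\kappa$, each of mass $64\eps/\kappa$.

For $\theta\in\{0,1\}^\kappa$, let $T_\theta$ equal $\iota$ on those $S_i$ with $\theta_i=1$, and the identity elsewhere. In instance $\theta$, environment $1$ shows $(1,s)$ and environment $2$ shows $(2,T_\theta s)$. The decoder is $\phi_\theta(1,y)=y$, $\phi_\theta(2,y)=T_\theta y$, and $\gF=\{\phi_\theta\}$. The law $\nu$ is the same for every $\theta$, so unaligned frames carry no information.

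\emph{An alignment nearly determines $\theta$.} Suppose that $\Phi$ is an alignment for both $\theta$ and $\theta'$, with sets $G,G'$ and thresholds $\tau\le\tau'$. Let $S$ be the union of the $S_i$ with $\theta_i\ne\theta_i'$. For $y\in S$, the observations $(2,y)$ and $(1,T_\theta y)$ have the same state under $\theta$. Under $\theta'$ their states are at least $\eta$ apart. Since $\tau<2\tau'$, one of them lies outside $G\cap G'$. Thus $\rho(S)/2\le2\eps$, so $\theta$ and $\theta'$ differ in at most $\kappa/16$ coordinates.

Given a successful learner, let $\hat\theta$ be any index for which its output is an alignment, and arbitrary if there is none. On every instance, the expected number of wrong coordinates of $\hat\theta$ is at most $\kappa/16+\kappa/10<\kappa/4$.

\emph{Few pairs do not determine $\theta$.} We use Assouad's argument. Let $\theta,\theta'$ differ in one coordinate, and let $P_\theta,P_{\theta'}$ be the laws of one aligned pair. In \eqref{eq:ratio}, change the decoder in one argument at a time. Each decoder maps $\nu$ to $\rho$, the kernel $k$ is symmetric, and the two decoders differ by $O(\eta)$ on a set of $\nu$-mass $32\eps/\kappa$. Lemma~\ref{lem:hell} and $I(C\eta)\le C^2I(\eta)$ give
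\[
\int\big(\sqrt{dP_\theta}-\sqrt{dP_{\theta'}}\big)^2\lesssim\eps I(\eta)/\kappa .
\]
Squared Hellinger distance is subadditive over independent samples. So if $n\le c\kappa/(\eps I(\eta))$, the two data laws are within $1/2$ in total variation. For uniform $\theta$, each coordinate of any estimator is then wrong with probability at least $1/4$. This is a contradiction.

If $\Pi=\rho\otimes\rho$, all $P_\theta$ coincide, and the contradiction arises for every $n$. This covers conservative systems with $\sigma=0$. \qed

\subsection{Proof of Theorem~\ref{thm:any}}\label{apx:any}

Fix $\sigma>0$. By ellipticity, $\rho$ and $k$ are smooth and positive. Let $K(s,y)=\rho(s)k(s,y)\rho(y)$, and let $\gL_1$ be the generator of \eqref{eq:sde}. The generator of the twins is $\gL_1\otimes1+1\otimes\gL_1+\sum_{i\ge1}f_i\otimes f_i$. If $f_1,\dots,f_m$ preserve $\rho$, then $\rho\otimes\rho$ is stationary, and Appendix~\ref{apx:lower} gives (i).

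For the other case, start the twins at one point. For smooth $\omega$,
\begin{equation}\label{eq:psd}
\langle\omega\otimes\omega,K\rangle=\lim_{T\to\infty}\E\big[\E[\omega(s_T)\mid W]^2\big]\ge0 .
\end{equation}
Since $K$ is smooth, this positivity extends to distributions $\omega$. Let $\gN$ be the set of distributions with $\langle\omega\otimes\omega,K\rangle=0$. By Cauchy--Schwarz, $\omega\in\gN$ if and only if $\langle\omega,K(\cdot,y)\rangle=0$ for all $y$.

\begin{lemma}\label{lem:null}
Let $\Psi$ be the time-$a$ flow of $f_i$, with $i\ge1$ and $a\in\R$, and let $\Psi_*$ be its push-forward on densities. If $\omega\in\gN$, then the distribution $\langle\omega,\Psi_*(\cdot)\rangle$ is in $\gN$.
\end{lemma}

\begin{proof}
For smooth $\xi$, put $K\xi=\int K(\cdot,y)\xi(y)\,dy$. For $t>0$, let
\[
\mathcal E=\exp\big((a/t)(W^i_{T+t}-W^i_T)-a^2/(2t)\big),
\]
and let $Q_t$ be the time-one transition operator of $af_i+t\gL_1$. For smooth $\omega$, Girsanov's theorem gives
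\[
\E\big[(Q_t\omega)(s_T)\,\xi(s_T')\big]=\E\big[\omega(s_{T+t})\,\xi(s_T')\,\mathcal E\big].
\]
The twins are independent given $W$. So the right side is at most $\|\xi\|_\infty\|\mathcal E\|_2\,\|\E[\omega(s_{T+t})\mid W]\|_2$ in absolute value. Letting $T\to\infty$ and using \eqref{eq:psd},
\[
|\langle\omega,Q_t^*K\xi\rangle|^2\le\|\xi\|_\infty^2\,e^{a^2/t}\,\langle\omega\otimes\omega,K\rangle .
\]
By mollification this holds for distributions. Thus $\langle\omega,Q_t^*K\xi\rangle=0$ for $\omega\in\gN$.

Energy estimates for the forward equation bound its solution in every Sobolev space, uniformly for $t\le1$. As $t\to0$, every limit solves the transport equation of $af_i$. Hence $Q_t^*K\xi\to\Psi_*K\xi$ in $C^\infty$. So $\langle\omega,\Psi_*K\xi\rangle=0$ for all $\xi$, which is the claim.
\end{proof}

By (T1), the group generated by these flows is transitive on pairs of distinct states and on nonzero tangent vectors. We also use the identity $\int k(s,y)\rho(y)\,dy=1$.

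Suppose that $k(s,\cdot)=k(\tilde s,\cdot)$ for some $s\ne\tilde s$. Then $\gN$ contains $\delta_s-c\,\delta_{\tilde s}$ for some $c>0$. By Lemma~\ref{lem:null}, it contains such a distribution for every pair of distinct states. So all the functions $k(s,\cdot)$ are proportional. By the identity they are equal, and then $k\equiv1$ by symmetry.

Suppose that $u\cdot\nabla_sk(s,\cdot)=0$ for some $s$ and $u\ne0$. Then $\gN$ contains a functional $\xi\mapsto u\cdot\nabla\xi(s)-c\,\xi(s)$. By Lemma~\ref{lem:null}, it contains one for every nonzero tangent vector. So every derivative $u\cdot\nabla_sk(s,\cdot)$ is a multiple of $k(s,\cdot)$. By the identity that multiple is zero, and again $k\equiv1$.

If $k\equiv1$, then $\gN=\{\omega:\langle\omega,\rho\rangle=0\}$, and Lemma~\ref{lem:null} forces $\Psi_*\rho=\rho$. This is case (i). Outside case (i), therefore, $s\mapsto k(s,\cdot)$ is injective and has injective derivative.

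By compactness, there is then $c>0$ such that each pair $s\ne\tilde s$ has a ball of radius $c$ on which
\[
|\log k(s,\cdot)-\log k(\tilde s,\cdot)|\ge c\,|s-\tilde s| .
\]
Here we use the derivative for pairs near the diagonal and injectivity for the rest. This gives Lemma~\ref{lem:sep} for $\ell=w=1$, with right side $|s-\tilde s|^2$. Smoothness of $k$ gives Lemma~\ref{lem:hell} with the same right side. It also makes the approximation in Lemma~\ref{lem:est} valid on all boxes, including the core. Appendices~\ref{apx:upper} and~\ref{apx:lower} now prove (ii).

Finally, the ratio of two densities preserved by $f_1,\dots,f_m$ is constant by (T1). So in case (i) the density $\rho$ does not depend on $\sigma$, and stationarity reads $\operatorname{div}(\rho f_0)=\frac{\sigma^2}2\Delta\rho$. If this holds for two values of $\sigma$, then $\operatorname{div}(\rho f_0)=0$ and the system is conservative. \qed

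\subsection{Proof of Corollary~\ref{cor}}

(a) Let $\nu_1,\nu_2$ be the frame laws of the two halves of the training set. Both have state marginal $\rho$, and $\nu_2\otimes\nu_1\le4\,\nu\otimes\nu$. Conditionally on the environments, Appendix~\ref{apx:upper} with a larger $C_\zeta$ therefore gives \eqref{eq:gap} and $\nu_2(G^c)\le\eps/2$ with probability at least $0.95$.

Now condition on the first half and the landmarks. Each candidate $q$ then determines a fixed set $G_q$. The quantity $\nu_2(G_q^c)$ is an average of $N/2$ i.i.d.\ variables in $[0,1]$ with mean $\bar\nu(G_q^c)$. If this mean exceeds $\eps$, the average is at most $\eps/2$ with probability at most $e^{-N\eps/16}$. A union bound over the $|\gF||\gG|$ candidates gives $\bar\nu(G^c)\le\eps$ with total probability at least $0.9$.

(b) Fix a dense sequence in $\T$. Let $\hat s(z)$ be its first element whose ideal code is within $\tau$ of $z$, and arbitrary if there is none. The map $\Phi^*$ is continuous. So for $x\in G$ such an element exists, and $|\hat s(\Phi(x))-\phi^*(x)|<\eta$ by \eqref{eq:gap}. With $x_g$ the goal image, use the feedback
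\[
\hat u_t=u\big(\hat s(\Phi(x_t)),\hat s(\Phi(x_g))\big).
\]
It is bounded, so the law that it induces is defined by Girsanov's theorem.

Under $u$, the states and the goal are independent of the environment and its factors. Hence each of $x_t$ and $x_g$ lies outside $G$ with probability at most $L\eps$. The relative entropy of the law under $u$ with respect to the law under $\hat u$ is at most
\[
\frac12\,\E_u\int_0^H|u(s_t,g)-\hat u_t|^2\,dt\le CH(L^2\eta^2+L^3\eps).
\]
Pinsker's inequality completes the proof. \qed

\subsection{Discussion of Assumption~\ref{ass}}\label{apx:generic}

For $m\ge2$, Assumption~\ref{ass} holds on a residual set of smooth $(f_1,\dots,f_m)$.

Generically $f_1$ and $f_2$ have no common zero. Given any two states, one of the fields $X=f_1+cf_2$, $c\in\{0,1,2\}$, is then nonzero at both. Fix the jets of $X$, and choose local coordinates near each state in which $X=\partial_1$. The $j$-fold bracket of $X$ with $f_2$ is $\partial_1^jf_2$, and both lifts in Assumption~\ref{ass} commute with brackets.

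Let $j$ range over $2,4,\dots,8d$. The $4d$ vectors $(\partial_1^jf_2(s),\partial_1^jf_2(s'))$ can be prescribed freely through the jets of $f_2$. For $v\ne0$, so can the vectors $(\partial_1^jf_2(s),D\partial_1^jf_2(s)v)$, because they involve Taylor coefficients of distinct orders. The condition that $4d$ vectors fail to span $\R^{2d}$ has codimension $2d+1$.

The bad jets thus lie in a semialgebraic set of codimension greater than $2d$ for pairs. For tangent vectors, after projecting out the direction of $v$, they lie in one of codimension greater than $d$. By the multijet transversality theorem, generic fields avoid both sets.

\end{document}
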